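# Error estimates uniform in the nonlinearity for non-coercive semilinear elliptic equations and their control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear finite elements for $Ay+b\cdot\nabla y+f(x,y)=u$ on quasi-uniform meshes of a convex polygon or polyhedron. The field $b$ is bounded, has divergence in $L^3$, and may destroy coercivity. The function $f$ is continuous and non-decreasing in $y$. It is comparable to a function of $y$ alone, up to a factor $\kappa$ and an additive term that we count among the data. We prove error estimates for every discrete solution, with constants and mesh thresholds that depend on $f$ only through $\kappa$. No growth, Lipschitz or acuteness condition is needed. For data in $L^p$, the orders are $1$ in $W^{1,p}$, $2-n/p$ in $L^\infty$, and $2-2/p$ in $L^p$. Here $p=2$, or $A=-\Delta$ and $2<p<\infty$ is an exponent of $W^{2,p}$ regularity of the domain. None of these orders can be raised. For $A=-\Delta$ and bounded data, the order in $L^2$ is $2-\varepsilon$ on every convex polygon or polyhedron. In that case we deduce uniform error estimates for control problems with finite control bounds.

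**Mathematics Subject Classification** 65N30 · 65N15 · 35J61 · 49M25

## 1 Introduction

The subject of this paper is the finite element discretization of the problem

$$\text{(P)}\qquad \min_{u\in U_{\rm ad}} J(u):=\frac12\int_\Omega (y_u-y_d)^2\,dx+\frac\nu2\int_\Omega u^2\,dx$$

and, above all, of its state equation

$$Ay+b(x)\cdot\nabla y+f(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}$$

Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a convex polytope with boundary $\Gamma$, $y_d\in L^2(\Omega)$, $\nu>0$, and $U_{\rm ad}=\{u\in L^2(\Omega):\alpha\le u\le\beta\}$. The function $f$ is non-decreasing in $y$, and the convection need not be small.

Casas, Mateos and Rösch [5] treated locally Lipschitz $f$. They proved that, for $M\ge 1+\|y\|_{L^\infty(\Omega)}$ and $h<h_M$, exactly one discrete state $y_h$ is bounded by $M$, and that it satisfies

$$\|y-y_h\|_{L^2(\Omega)}+h\|y-y_h\|_{H^1_0(\Omega)}\le K_M\big(\|u\|_{L^2(\Omega)}+1\big)h^2. \tag{1.2}$$

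Both $h_M$ and $K_M$ deteriorate with the Lipschitz constant of $f$ on $[-M,M]$, and larger discrete solutions are not excluded. For a stiff reaction, a penalty term, or an exponential driven by a large control, this leaves a basic question unanswered: must the mesh resolve the nonlinearity?

We show that it need not. Suppose, for instance, that $f=f(y)$ is any continuous non-decreasing function with $f(0)=0$, and that $b\in L^\infty(\Omega)^n$, $\operatorname{div}b\in L^3(\Omega)$. There are $h_0$ and $C$, *independent of $f$ and $u$*, such that on quasi-uniform meshes with $h<h_0$ discrete solutions exist and all of them satisfy

$$h^{-1}\|y-y_h\|_{W^{1,p}(\Omega)}+h^{\frac2p-2}\|y-y_h\|_{L^{3p}(\Omega)}+h^{\frac np-2}\|y-y_h\|_{L^\infty(\Omega)}\le C\|u\|_{L^p(\Omega)} .$$

This holds for $p=2$ and, if $A=-\Delta$, for every $p\in(2,\infty)$ for which the Poisson problem is $W^{2,p}$ regular. The first and third orders are those of the linear theory. The second one replaces the Aubin–Nitsche estimate, and it is sharp. If $A=-\Delta$, we also obtain $\|y-y_h\|_{L^2(\Omega)}\le C_\varepsilon h^{2-\varepsilon}\|u\|_{L^\infty(\Omega)}$ with no further condition on the domain.

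Section 2 contains the assumptions and the continuous estimates. In Sect. 3 we treat $b=0$, where the main difficulties lie. The natural test function $|e|^{p-2}e$, with $e$ the discrete error, loses its sign properties when it is interpolated on a general mesh. We replace $|e|^{p-2}$ by a twice mollified weight. The reaction term is then handled by an interpolant that stays inside the range where $f$ is known to be moderate. In Sect. 4 we add the convection and prove the main result, Theorem 4.1, which passes to maximal monotone graphs. Section 5 concerns (P), and Sect. 6 gives lower bounds.

We close with a discussion of earlier work. The closest result is due to Vexler [23], who obtained energy and pointwise estimates for $A=-\Delta$, $b=0$ and continuous monotone $f$. For bounded data he proved an $L^2$ error of order $h^2|\log h|^2$, provided that $f$ is Lipschitz near zero. His constants depend on $f$. Nochetto [19] and Hafemeyer, Kahle and Pfefferer [15] analyzed singular nonlinearities after a regularization coupled to the mesh size. Pointwise a posteriori estimates for monotone equations are given in [20]. For the obstacle problem, the energy estimate goes back to Falk [10], and the classical pointwise estimate [1] uses a discrete maximum principle. Christof and Meyer [6] showed by one-dimensional examples that second order in $L^2$ can fail for that problem. To our knowledge, the uniform a priori theory below is new even for $b=0$. Our hypotheses on $b$ and on the $x$-dependence of $f$ are stronger than those of [5]. Some restriction of the second kind is unavoidable; see Remark 6.2.

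**Notation.** We put $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ and $\mathcal Ay=Ay+b\cdot\nabla y$, with formal adjoint $\mathcal A^*$. The associated forms are

$$a_0(y,z)=\int_\Omega\sum_{i,j}a_{ij}\partial_{x_i}y\,\partial_{x_j}z\,dx,\qquad a(y,z)=a_0(y,z)+\int_\Omega (b\cdot\nabla y)z\,dx .$$

The norm of $L^q(\Omega)$ is $\|\cdot\|_q$, and $t^\pm=\max\{\pm t,0\}$. We abbreviate $f(\cdot,y(\cdot))$ by $f(y)$.

## 2 Preliminary results

The next two assumptions are in force throughout.

**Assumption 1** The domain $\Omega$ is a bounded convex polygon or polyhedron. The coefficients $a_{ij}$ are Lipschitz, and $\sum a_{ij}\xi_i\xi_j\ge\Lambda|\xi|^2$ for some $\Lambda>0$. Moreover, $b\in L^\infty(\Omega)^n$ and $\operatorname{div}b\in L^3(\Omega)$.

**Assumption 2** The Carathéodory function $f$ is non-decreasing in its second argument. There are $\kappa\ge1$, $0\le\phi\in L^2(\Omega)$, and a continuous non-decreasing $g:\mathbb R\to\mathbb R$ with $g(0)=0$, such that for a.e. $x$ and all $t$

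$$g^+(t)-\kappa g^-(t)-\phi(x)\le f(x,t)\le\kappa g^+(t)-g^-(t)+\phi(x). \tag{2.1}$$

Every continuous non-decreasing $f=f(t)$ qualifies, with $\kappa=1$ and $\phi=|f(0)|$. So does its product with a bounded measurable $k(x)$ having $\inf k>0$, with $\kappa=\sup k/\inf k$. Every non-decreasing Carathéodory function with $|f|\le\phi$ qualifies with $g=0$. We measure the data by

$$N_q=\|u\|_q+\|\phi\|_q .$$

Let $\{\mathcal T_h\}$ be a quasi-uniform family of simplicial triangulations, $h$ being the largest diameter. Let $Y_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions. We denote the nodes by $x_i$, the hat functions by $\psi_i$, and nodal interpolation by $I_h$. The Ritz projection is defined by $a_0(z-R_hz,z_h)=0$ for all $z_h\in Y_h$. The patch $\omega_T$ is the union of the elements meeting $T$, and $D_x=\Omega\cap B(x,4h)$. Thus $\omega_T\subset\bar D_x$ for every $x\in\omega_T$. The discrete equation is

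$$y_h\in Y_h,\qquad a(y_h,z_h)+\int_\Omega f(y_h)z_h\,dx=\int_\Omega uz_h\,dx\quad\forall z_h\in Y_h. \tag{2.2}$$

**Convention.** Unless stated otherwise, $c$, $C$ and $h_0$ depend only on $\Omega$, $A$, $b$, $\kappa$, the quasi-uniformity constant, and the exponents $p,s,\varepsilon$ in use. They do not depend on $h$, $u$, $\phi$, $g$, or in any other way on $f$.

We call $p$ *admissible* if $p=2$, or if $2<p<\infty$, $A=-\Delta$, and $\Delta:W^{2,p}(\Omega)\cap H^1_0(\Omega)\to L^p(\Omega)$ is an isomorphism. The last property holds for all $p$ in some interval $(2,p_\Omega)$ [8, 13]. For rectangles and boxes, $p_\Omega=\infty$.

We use the following linear results. In (L2)–(L4), $A=-\Delta$ and $z$ vanishes on $\Gamma$.

* **(L1)** $\mathcal A$ and $\mathcal A^*$ are isomorphisms from $H^2(\Omega)\cap H^1_0(\Omega)$ onto $L^2(\Omega)$ [5, Theorem 2.1].
* **(L2)** The Green function satisfies $|\nabla_xG(x,x')|\le C|x-x'|^{1-n}$, so that $\|\nabla z\|_\infty\le C\|\Delta z\|_6$. Also, $\|z\|_{W^{2,q}(\Omega)}\le C_q\|\Delta z\|_q$ for $1<q\le2$ [11, 14].
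* **(L3)** $|\nabla R_hz|\le C\mathcal M|\nabla z|$ a.e., where $\mathcal M$ is the Hardy–Littlewood maximal operator [9, Theorem 3.1].
* **(L4)** There is $\gamma\in(0,1)$ such that $\|z\|_{C^{1,\gamma}(\bar\Omega)}+h^{-1-\gamma}\|z-R_hz\|_\infty\le C\|\Delta z\|_\infty$. See [23, Lemma 3.2] and its proof; the logarithm there is absorbed by lowering $\gamma$.

For admissible $p$ we have

$$\|z-R_hz\|_p+h\|\nabla(z-R_hz)\|_p\le Ch^2\|z\|_{W^{2,p}(\Omega)} . \tag{2.3}$$

This is classical for $p=2$. For $p>2$, the gradient bound follows from (L3), and the other bound follows by duality from (L2).

The weight in the next lemma is an invariant density of $\mathcal A$. Its use to restore coercivity is known; see, e.g., [16].

**Lemma 2.1** *There is $\mu\in H^2(\Omega)$ with $\min_{\bar\Omega}\mu>0$ such that*

$$\int_\Omega\mathcal Az\,\mu\,\chi(z)\,dx\ge\Lambda\int_\Omega\mu\,\chi'(z)|\nabla z|^2dx \tag{2.4}$$

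*for all $z\in H^2(\Omega)\cap H^1_0(\Omega)$ and all continuous, piecewise $C^1$, non-decreasing $\chi$ with $\chi(0)=0$.*

*Proof* Put $\mu=1+(\mathcal A^*)^{-1}\operatorname{div}b$. Then $a(z,\mu)=0$ for all $z\in H^1_0(\Omega)$. If $0\le v\in L^2(\Omega)$, then $z=\mathcal A^{-1}v\ge0$ by [12, Theorem 8.1]. Its conormal derivative is therefore non-positive, and Green's formula gives $\int_\Omega v\mu=-\int_\Gamma\partial_{n_A}z\ge0$. Hence $\mu\ge0$. Since $\mu$ is continuous and equals $1$ on $\Gamma$, Harnack's inequality [12, Theorem 8.20] shows that $\min\mu>0$.

Let $X$ be the primitive of $\chi$ with $X(0)=0$. Then

$$a(z,\mu\chi(z))=\int_\Omega\mu\chi'(z)\sum a_{ij}\partial_{x_i}z\,\partial_{x_j}z\,dx+a(X(z),\mu),$$

and the last term vanishes. □

The following bound on the reaction term is of the type found by Brezis and Strauss [4].

**Theorem 2.2** *For $u\in L^2(\Omega)$, equation (1.1) has a unique solution $y=y_u\in H^2(\Omega)\cap H_0^1(\Omega)$. For $2\le q\le\infty$ and admissible $p$,*

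$$\|g(y)\|_q+\|\mathcal Ay\|_q\le CN_q,\qquad\|y\|_{W^{2,p}(\Omega)}\le CN_p,\qquad \|y_u-y_v\|_{H^1_0(\Omega)}\le C\|u-v\|_{H^{-1}(\Omega)}. \tag{2.5}$$

*If $A=-\Delta$, then also $\|\nabla y\|_\infty\le CN_\infty$.*

*Proof* Let $y$ be a solution. By approximation, the left side of (2.4) is non-negative for every continuous non-decreasing $\chi$ with $\chi(0)=0$. Taking $\chi=|g|^{q-2}g$ and using (2.1), we get

$$\int_\Omega\mu|g(y)|^q\le\int_\Omega\mu(|u|+\phi)|g(y)|^{q-1}.$$

Thus $\|g(y)\|_q\le(\max\mu/\min\mu)N_q$, and this extends to $q=\infty$. The bound for $\mathcal Ay$ follows from (2.1).

By (L1), $\|y\|_{H^2(\Omega)}+\|\nabla y\|_6\le CN_2$. Hence $\|Ay\|_q\le CN_q$ for $q\le6$. If $A=-\Delta$, (L2) gives $\|\nabla y\|_\infty\le CN_6$, so the bound on $Ay$ holds for all $q$. This proves the $W^{2,p}$ estimate.

To obtain uniqueness and the last inequality in (2.5), test the difference of two equations with $\mu z$, where $z=y_u-y_v$. Then use (2.4) and $\|\mu z\|_{H^1_0}\le C\|z\|_{H^1_0}$.

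For existence, replace $f(x,t)$ by $f_M(x,t)=f(x,\operatorname{Proj}_{[-M,M]}t)$. This function has a majorant in $L^2(\Omega)$, so Schauder's theorem gives a solution. It satisfies Assumption 2 with the same $\kappa$ and $\phi$, so the solution is bounded by $CN_2$. For large $M$ it solves (1.1). □

Let $S$ be the set of vertices of $\Omega$ if $n=2$, and the union of the lines containing its edges if $n=3$. Put $\sigma(x)=h+\operatorname{dist}(x,S)$.

**Lemma 2.3** *Let $A=-\Delta$, $\frac12<s<1$, $y\in H^1_0(\Omega)$ and $\|\Delta y\|_\infty\le1$. Then, for all $x\in\bar\Omega$,*

$$\operatorname{osc}_{D_x}\nabla y\le C\big(h/\sigma(x)\big)^s,\qquad|(y-R_hy)(x)|\le Ch^{2s}\sigma(x)^{-s}.$$

*Proof* If $8h\le t\le c\operatorname{dist}(x,S)$, the ball $B=B(x,t)$ meets at most one face of $\Omega$. For $v\in H^1_0(\Omega)$, odd reflection and the interior $C^{1,s}$ estimate give

$$\operatorname{osc}_{D_x}\nabla v\le C(h/t)^s\big(\|\nabla v\|_{L^\infty(B\cap\Omega)}+t\|\Delta v\|_{L^\infty(B\cap\Omega)}\big). \tag{2.6}$$

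Since $\|\nabla y\|_\infty\le C$, this proves the first claim, which is trivial where $\sigma\le Ch$.

The set $S$ is a finite union of affine subspaces of codimension two. Hence

$$\int_{B(x,t)}\sigma^{-k}\le Ct^n\big(t+\sigma(x)\big)^{-k}\qquad\text{for }t>0,\ k\in\{s,2s\}. \tag{2.7}$$

In particular, $\mathcal M\sigma^{-s}\le C\sigma^{-s}$. Put $\eta=y-R_hy$. Applying (L3) to $y-I_hy$, we obtain $|\nabla\eta|\le C(h/\sigma)^s$.

Let $x_0\in T_0\in\mathcal T_h$. By the last bound, it suffices to estimate the mean of $\eta$ over $T_0$. Let $z\in H^1_0(\Omega)$ solve $-\Delta z=|T_0|^{-1}1_{T_0}$, and put $\tau(x)=h+|x-x_0|$. By (L2), $|\nabla z|\le C\tau^{1-n}$. Using (2.6) with $t=c\min\{\sigma,\tau\}$, or just the gradient bound if $t<8h$, we find

$$|\nabla(z-I_hz)|\le Ch^s\tau^{1-n}(\sigma^{-s}+\tau^{-s}).$$

The mean of $\eta$ equals $\int_\Omega\nabla\eta\cdot\nabla(z-I_hz)$, so its modulus is at most

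$$Ch^{2s}\int_\Omega\big(\sigma^{-2s}\tau^{1-n}+\sigma^{-s}\tau^{1-n-s}\big)\le Ch^{2s}\big(\sigma(x_0)^{1-2s}+\sigma(x_0)^{-s}\big).$$

Here we summed (2.7) over dyadic annuli centered at $x_0$. Since $\sigma^{1-2s}\le C\sigma^{-s}$ in $\Omega$, the lemma follows. □

## 3 Approximation of the state equation without convection

In this section $b=0$, and $y$ and $y_h$ solve (1.1) and (2.2). The function $e=y_h-R_hy$ satisfies

$$a_0(e,z_h)+\int_\Omega\big(f(y_h)-f(y)\big)z_h\,dx=0\quad\forall z_h\in Y_h. \tag{3.1}$$

We call $\delta:\bar\Omega\to[0,\infty)$ a *majorant* if $\delta(x)\le\exp(|x-x'|/h)\,\delta(x')$ for all $x,x'$, and if for every $x\in\bar\Omega$ there is an affine function $l_x$ such that

$$\|y-l_x\|_{L^\infty(D_x)}\le\delta(x),\qquad|(y-R_hy)(x)|\le\delta(x),\qquad\int_{D_x}\big(|g(y)|+\phi\big)\le h^{n-2}\delta(x). \tag{3.2}$$

Fix a majorant and put $\delta_T=\max_T\delta$. On $\omega_T$, the function $\delta$ is comparable to $\delta_T$. Define $v_h\in Y_h$ by

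$$v_h(x_i)=\operatorname{sign}(y(x_i))\,\big(|y(x_i)|-3\delta(x_i)\big)^+ .$$

The next lemma says that $g$ is under control on the range of $v_h$, and also somewhat beyond it on at least one side.

**Lemma 3.1** *Let $T\in\mathcal T_h$, let $\overline v$ and $\underline v$ be the maximum and minimum of $v_h$ on $\omega_T$, and put $o=\overline v-\underline v$. Then*

$$|y-v_h|\le C\delta_T\quad\text{and}\quad|g(v_h)|\le Ch^{-2}\delta_T\quad\text{on }\omega_T, \tag{3.3}$$

*and at least one of the following inequalities holds:*

$$g(\overline v+co)\le Ch^{-2}\delta_T,\qquad g(\underline v-co)\ge-Ch^{-2}\delta_T. \tag{3.4}$$

*Proof* The first bound follows from (3.2), because $I_h$ reproduces affine functions.

Suppose that $\overline v>0$, and let $x_i\in\omega_T$ be a node with $v_h(x_i)=\overline v$. This node is interior, so $B(x_i,2c_1h)\subset D_{x_i}$ for a fixed $c_1>0$. Write $l=l_{x_i}$. The part of this ball where $(x-x_i)\cdot\nabla l\ge c_1h|\nabla l|$ has measure at least $ch^n$. On it,

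$$y\ge y(x_i)-2\delta(x_i)+c_1h|\nabla l|=\overline v+t_i,\qquad t_i:=\delta(x_i)+c_1h|\nabla l| .$$

The monotonicity of $g$ and (3.2) give $g(\overline v+t_i)\le Ch^{-2}\delta_T$. Moreover, $|v_h-l|\le C\delta(x_i)$ on $\omega_T$, so $o\le Ct_i$. This proves the first inequality in (3.4) and the upper bound for $g(v_h)$. That upper bound is trivial if $\overline v\le0$.

In the same way we obtain the lower bound for $g(v_h)$ and, if $\underline v<0$, the second inequality in (3.4). If $\overline v\le0\le\underline v$, then $v_h=0$ on $\omega_T$ and (3.4) is trivial. □

We now set

$$d=y_h-v_h,\qquad r=f(y_h)-f(v_h),\qquad r_0=f(v_h)-f(y).$$

Then $rd\ge0$. By (2.1), (3.2) and (3.3),

$$\int_{\omega_T}\big(|r_0|+|f(v_h)|+\phi\big)\le Ch^{n-2}\delta_T. \tag{3.5}$$

No such bound is available for $r$. However, $r$ cannot be large with both signs on a patch unless $\int rd$ is large there.

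**Lemma 3.2** *For $T\in\mathcal T_h$ and $M=\|d\|_{L^\infty(\omega_T)}$,*

$$M\min\Big\{\int_{\omega_T}r^+,\int_{\omega_T}r^-\Big\}\le C\int_{\omega_T}rd+CMh^{n-2}\delta_T .$$

*Proof* Assume $M>0$, and let $t>0$. Where $d>t$ we have $r^+\le rd/t$. Elsewhere in $\omega_T$ we have $y_h\le\overline v+t$. Hence (2.1) and (3.5) give

$$\int_{\omega_T}r^+\le\frac1t\int_{\omega_T}rd+Ch^ng^+(\overline v+t)+Ch^{n-2}\delta_T. \tag{3.6}$$

A symmetric inequality holds for $r^-$.

*Case 1: $M\le4o$.* By symmetry, assume the first inequality in (3.4). It suffices to take $t=co\ge cM/4$ in (3.6).

*Case 2: $M>4o$.* By symmetry, assume $d(x_i)=M$ at a node of $\omega_T$. The set $\Sigma=\omega_T\cap\{\psi_i\ge7/8\}$ has measure at least $ch^n$. On it $d\ge3M/4$, and therefore $y_h\ge\overline v+M/2$. By (2.1), $g^+(\overline v+M/2)\le r+|f(v_h)|+\phi$ on $\Sigma$. Integration gives

$$h^ng^+(\overline v+M/2)\le\frac CM\int_{\omega_T}rd+Ch^{n-2}\delta_T .$$

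Now take $t=M/2$ in (3.6). □

To allow for corner singularities we need a weight. A *barrier* is a family $\{\zeta_\lambda\}_{\lambda>0}$ of smooth positive functions on $\mathbb R^n$ such that, for some constant $C_\zeta>0$,

$$\lambda|\nabla\zeta_\lambda|+\lambda^2|\Delta\zeta_\lambda|\le C_\zeta\zeta_\lambda\ \text{ in }\mathbb R^n,\qquad|\nabla\zeta_\lambda|^2\le-C_\zeta\zeta_\lambda\Delta\zeta_\lambda\ \text{ in }\Omega. \tag{3.7}$$

The simplest example is $\zeta_\lambda\equiv1$. The following is the central estimate of the paper. In it, $p$ need not be admissible.

**Theorem 3.3** *Let $b=0$ and let $\delta$ be a majorant. Suppose that either $p=2$ and $\zeta_\lambda\equiv1$, or $A=-\Delta$, $2<p<\infty$ and $\{\zeta_\lambda\}$ is a barrier. There are constants $L$ and $C$, which may also depend on $C_\zeta$, such that $\zeta=\zeta_{Lh}$ satisfies*

$$\int_\Omega\zeta^{2-p}|e|^{p-2}\Big(|\nabla e|^2+\frac{|\Delta\zeta|}{\zeta}e^2\Big)dx\le Ch^{-2}\int_\Omega\zeta^{2-p}\delta^p\,dx. \tag{3.8}$$

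*Proof* Assume $e\not\equiv0$ and extend $e$ by zero. Integrals without a domain are taken over $\mathbb R^n$.

*Step 1. The weight.* Fix $K\ge2pC_\zeta$ with $24(C_\zeta^2+C_\zeta)\le K^2/4$. Let $R\ge1$, $\ell=Rh$ and $L=KR$. The number $R$ will be fixed at the end of Step 3, and until then no constant depends on it. Define

$$\rho(x)=(2\ell)^{-n}\exp\Big(-\frac1\ell\sum_j|x_j|\Big),\qquad U=(\rho*e^2)^{1/2},\qquad V=(\rho*|\nabla e|^2)^{1/2},$$

$$\theta=(U/\zeta)^{p-2},\qquad W=\rho*\theta,\qquad Q=\int W|\nabla e|^2=\int\theta V^2 .$$

Then $U>0$ and $|\nabla U|\le V$. By (3.7) and the choice of $K$, we have $\rho*\zeta^{2-p}\le2^n\zeta^{2-p}$, and $U$, $V$ and $U/\zeta$ decay exponentially.

Since $|\partial_{x_j}\rho|=\rho/\ell$, every function $\rho*v$ with $v\ge0$ satisfies $|\nabla(\rho*v)|\le C\ell^{-1}\rho*v$. Its values on a patch therefore differ by a factor of at most $1+C/R$. Likewise, $|D^2W|\le C\ell^{-1}\rho*|\nabla\theta|$.

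The probability measure $\rho\,dx$ satisfies the Poincaré inequality $\operatorname{Var}(v)\le4\ell^2\int|\nabla v|^2\rho$. This is the tensor product form of the inequality for the two-sided exponential law [2]. Comparing $e$ with its mean for the measure $\rho(x-\cdot)$, we infer that for every measurable set $F$

$$U^2\,(\rho*1_F)\le2\rho*(e^21_F)+12\ell^2V^2. \tag{3.9}$$

If $x\notin\Omega$, then $F=\mathbb R^n\setminus\Omega$ contains a half-space with $x$ on its boundary, so $(\rho*1_F)(x)\ge\frac12$. Hence

$$U^2\le24\ell^2V^2\quad\text{outside }\Omega. \tag{3.10}$$

*Step 2. The diffusion term.* For $p>2$ put $\xi=\nabla\zeta/\zeta$, $P=\nabla U-U\xi$, and

$$\mathcal E=\int\theta\Big(V^2+|P|^2+\frac{|\Delta\zeta|}\zeta U^2\Big).$$

For $p=2$ put $\mathcal E=Q$. We claim that

$$a_0(e,I_h(We))\ge(c-C/R)\,\mathcal E. \tag{3.11}$$

If $p=2$, then $W\equiv1$ and this is ellipticity. Let $p>2$. Since $\rho$ is even,

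$$\int\nabla e\cdot\nabla(We)=Q+\frac12\int\nabla(e^2)\cdot\nabla W=Q+\int U\nabla U\cdot\nabla\theta .$$

We have $U\nabla\theta=(p-2)\theta P$, so the last integral equals $(p-2)\int\theta|P|^2+\int U^2\xi\cdot\nabla\theta$. Integrating by parts and using $\operatorname{div}\xi=\Delta\zeta/\zeta-|\xi|^2$, we obtain

$$\int\nabla e\cdot\nabla(We)=\int\theta\Big[\big(V^2-|\nabla U|^2\big)+(p-1)|P|^2-\frac{\Delta\zeta}\zeta U^2\Big].$$

In $\Omega$ the three terms in the bracket are non-negative. They control $V^2$, because (3.7) gives $|\nabla U|^2\le2|P|^2+2C_\zeta U^2|\Delta\zeta|/\zeta$.

Outside $\Omega$, (3.7) and (3.10) give $U^2(|\xi|^2+|\Delta\zeta|/\zeta)\le V^2/4$. Since $|P|^2\ge\frac12|\nabla U|^2-U^2|\xi|^2$, the bracket is at least $V^2/4+(p-2)|P|^2$ there. Altogether, $\int\nabla e\cdot\nabla(We)\ge c\,\mathcal E$.

The interpolation error is treated by superapproximation, as in [18]. On an element $T$, the function $e$ is affine, so

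$$|\nabla(We-I_h(We))|\le Ch\Big(|\nabla e|\max_T|\nabla W|+\max_T|e|\,\|D^2W\|_{L^\infty(T)}\Big).$$

Using Step 1 and $|T|\max_T|e|\le C\int_T|e|$, we get

$$|a_0(e,We-I_h(We))|\le\frac CR\Big(Q+\int|e||\nabla e|\,\rho*|\nabla\theta|\Big)\le\frac CR\Big(Q+\int UV|\nabla\theta|\Big)\le\frac CR\,\mathcal E .$$

This proves (3.11).

*Step 3. The reaction term.* Put $W_T=\min_TW$ and $m_T=h^{1-n/2}\|\nabla e\|_{L^2(\omega_T)}$. Then

$$\operatorname{osc}_{\omega_T}e\le Cm_T,\qquad\sum_TW_Th^{n-2}m_T^2\le CQ .$$

Fix $C_0$ such that $|y-v_h|+|R_hy-v_h|\le C_0\delta_T$ on each $T$. Call $T$ *critical* if $\min_T|d|\le2C_0\delta_T$. Let $\mathcal C$ be the set of critical elements, $\Omega_0$ their union, and $\Omega_1$ the union of their patches. For $T\in\mathcal C$,

$$|d|+|e|\le C(\delta_T+m_T)\ \text{ on }\omega_T,\qquad|e|\le C\delta+h|\nabla e|\ \text{ on }T. \tag{3.12}$$

Define $z_h\in Y_h$ to equal $Wd$ at the vertices of critical elements and $We$ at all other nodes.

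On a non-critical element, $d$, $e$ and $y_h-y$ have the same constant sign, and $|e|\ge|d|/2$. Therefore

$$\big(f(y_h)-f(y)\big)z_h\ge0\quad\text{and}\quad rz_h\ge\tfrac12W_T\,rd\qquad\text{on }T\notin\mathcal C. \tag{3.13}$$

On a critical element,

$$z_h-W_Td=\sum_i\big(W(x_i)-W_T\big)d(x_i)\psi_i,\qquad|W(x_i)-W_T|\le CW_T/R,$$

and only interior vertices contribute. For such a vertex, (3.1) and (3.5) give $|\int_\Omega r\psi_i|\le Ch^{n-2}(m_T+\delta_T)$. Moreover,

$$\int_\Omega|r|\psi_i\le\Big|\int_\Omega r\psi_i\Big|+2\min\Big\{\int_{\omega_T}r^+,\int_{\omega_T}r^-\Big\}.$$

Lemma 3.2 and (3.12) now yield

$$\int_Trz_h\ge W_T\int_Trd-\frac CRW_T\Big(\int_{\omega_T}rd+h^{n-2}(m_T+\delta_T)^2\Big).$$

We sum over $\mathcal C$ and add the second inequality in (3.13), integrated over the remaining elements of $\Omega_1$. The patches have bounded overlap, and $rd\ge0$. For large $R$ the terms containing $rd$ therefore have a non-negative sum, and

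$$\int_{\Omega_1}rz_h\ge-\frac CR\sum_{T\in\mathcal C}W_Th^{n-2}(m_T+\delta_T)^2 .$$

The function $z_h-I_h(We)$ equals $W(R_hy-v_h)$ at the vertices of critical elements and vanishes at the other nodes. With (3.5) and (3.12), this gives

$$|a_0(e,z_h-I_h(We))|+\int_{\Omega_1}|r_0z_h|\le C\sum_{T\in\mathcal C}W_Th^{n-2}\delta_T(m_T+\delta_T).$$

Insert $z_h$ in (3.1), and use the first inequality in (3.13) outside $\Omega_1$. Young's inequality gives

$$a_0(e,I_h(We))\le\frac CRQ+CRh^{-2}\int_{\Omega_0}W\delta^2 .$$

In view of (3.11), we can fix $R$ so large that

$$\mathcal E\le Ch^{-2}\int_{\Omega_0}W\delta^2=Ch^{-2}\int\zeta^{2-p}X,\qquad X:=U^{p-2}\,\rho*(\delta^21_{\Omega_0}). \tag{3.14}$$

For $p=2$ the proof is complete.

*Step 4. Conclusion for $p>2$.* By (3.9) and (3.12),

$$U^p(\rho*1_{\Omega_0})\le CX+Ch^2U^{p-2}V^2 .$$

For $t>0$, Young's inequality gives

$$X\le t\,U^p(\rho*1_{\Omega_0})+C_t\,\rho*(\delta^p1_\Omega).$$

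For small $t$, these two bounds imply $X\le Cth^2U^{p-2}V^2+2C_t\,\rho*(\delta^p1_\Omega)$. We insert this in (3.14) and use $\rho*\zeta^{2-p}\le2^n\zeta^{2-p}$ to obtain

$$\mathcal E\le Ct\,Q+C\,C_th^{-2}\int_\Omega\zeta^{2-p}\delta^p .$$

Since $Q\le\mathcal E$, the first term is absorbed for small $t$. Finally, $\rho\ge ch^{-n}$ on $B(0,h)$, so $U\ge c|e|$ and $V\ge c|\nabla e|$ on every element. Hence $C\mathcal E$ dominates the left side of (3.8). □

We apply this theorem with three different majorants.

**Theorem 3.4** *Let $b=0$. For every $h$ and every admissible $p$,*

$$\|\nabla(y-y_h)\|_p\le ChN_p,\qquad\|y-y_h\|_{3p}\le Ch^{2-\frac2p}N_p,\qquad\|y-y_h\|_\infty\le Ch^{2-\frac np}N_p. \tag{3.15}$$

*If $A=-\Delta$, then for every $\varepsilon>0$, and with $\gamma$ from (L4),*

$$\|y-y_h\|_2\le Ch^{2-\varepsilon}N_\infty,\qquad\|\nabla(y-y_h)\|_\infty\le Ch^{\gamma/2}N_\infty. \tag{3.16}$$

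*Proof* Since $e$ is affine on each element $T$,

$$h^{p-2}\int_T|\nabla e|^p\le C\max_T|e|^{p-2}\int_T|\nabla e|^2\le C\int_T|e|^{p-2}|\nabla e|^2. \tag{3.17}$$

*Step 1. Data in $L^p$.* Put $\Psi=h^2(|D^2y|+|g(y)|+\phi)+|y-R_hy|$ and

$$\delta(x)=C_1\Big(h^{-n}\int_\Omega\exp(-|x-x'|/h)\,\Psi(x')^p\,dx'\Big)^{1/p}.$$

This is a majorant if $C_1$ is large. Indeed, $D_x$ is convex and contains an element, so there is an affine $l_x$ with $\|y-l_x\|_{L^\infty(D_x)}\le Ch^{2-n/p}\|D^2y\|_{L^p(D_x)}$ [3, Sect. 4.3]. The second condition in (3.2) follows from an inverse inequality for $l_x-R_hy$, and the third from Hölder's inequality.

By (2.3) and (2.5), $\|\delta\|_p\le Ch^2N_p$ and $\|\delta\|_\infty\le Ch^{2-n/p}N_p$. As $n\le3$, interpolation gives $\|\delta\|_{3p}\le Ch^{2-2/p}N_p$. Thus $y-R_hy$ satisfies the three bounds in (3.15), and it remains to estimate $e$.

Theorem 3.3 with $\zeta\equiv1$ gives

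$$\int_\Omega|e|^{p-2}|\nabla e|^2\le Ch^{2p-2}N_p^p. \tag{3.18}$$

The gradient bound follows from (3.17). The $L^{3p}$ bound follows from the embedding $H^1_0(\Omega)\subset L^6(\Omega)$, applied to $|e|^{p/2}$. If $n=3$, the inverse inequality $\|e\|_\infty\le Ch^{-1/p}\|e\|_{3p}$ completes the proof of (3.15).

*Step 2. The maximum norm for $n=2$.* Assume $N_p>0$. By Step 1, we can choose $k_0=Ch^{2-2/p}N_p$ so that $\|y-R_hy\|_\infty\le k_0/2$ and $\operatorname{osc}_Te\le k_0/2$ for all $T$. For $k\ge k_0$ let

$$z_h=I_h(e-k)^+,\qquad E(k)=\sum_{T:\ \max_Te>k}\|\nabla e\|^2_{L^2(T)} .$$

We have $y_h\ge y$ on the support of $z_h$, so (3.1) gives $a_0(e,z_h)\le0$. On elements where $e\ge k$ we have $\nabla z_h=\nabla e$, and $|\nabla z_h|\le C|\nabla e|$ on all others. Hence

$$E(k)\le C\sum_{T:\ \min_Te<k<\max_Te}\|\nabla e\|^2_{L^2(T)} .$$

Integrate in $k$ and use the two-dimensional bound $\operatorname{osc}_Te\le C\|\nabla e\|_{L^2(T)}$. This gives $Z(k):=\int_k^\infty E\le CE(k)^{3/2}$, that is, $Z'\le-cZ^{2/3}$. Thus $Z$ vanishes from the level $k_0+CE(k_0)^{1/2}$ on, and $e$ does not exceed this level. By (3.17) and (3.18), $E(k_0)\le Ck_0^{2-p}h^{2p-2}N_p^p\le Ck_0^2$. Therefore $e\le Ck_0$, and the same argument applies to $-e$.

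*Step 3. The gradient bound in (3.16).* By (L4) and (2.5), the constant $\delta=Ch^{1+\gamma}N_\infty$ is a majorant. Take $\zeta\equiv1$ and $p=2n/\gamma$ in (3.8). With (3.17) we get $\|\nabla e\|_\infty\le Ch^{-1-n/p}\delta=Ch^{\gamma/2}N_\infty$. Also, (L3) and (L4) give $\|\nabla(y-R_hy)\|_\infty\le Ch^\gamma N_\infty$.

*Step 4. The $L^2$ bound in (3.16).* Let $\frac12<s<1$. By Lemma 2.3 and (2.5), $\delta=Ch^{2s}\sigma^{-s}N_\infty$ is a majorant. We construct a barrier of the same shape.

For the $j$-th point or line of $S$, let $x^{(j)}\in\mathbb R^2$ be Cartesian coordinates centered at that point, or orthogonal to that line and vanishing on it. Take the first axis along the interior bisector. By convexity, there is $c_*\in(0,1)$ with $x^{(j)}_1\ge c_*|x^{(j)}|$ in $\Omega$.

Choose a smooth positive function $H$ on $\mathbb R^2$ that is homogeneous of degree $-1$ for $|\xi|\ge1$, and equals $\xi_1/|\xi|^2$ when $|\xi|\ge1$ and $\xi_1\ge c_*|\xi|$. Put

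$$H_j(x)=\lambda^{-1}H\big(x^{(j)}/\lambda+(1,0)\big),\qquad\zeta_\lambda=\sum_jH_j^s .$$

The first condition in (3.7) holds by scaling. In $\Omega$, the function $H_j$ is harmonic and comparable to $(\lambda+|x^{(j)}|)^{-1}$, and

$$-\Delta H_j^s=\frac{1-s}s\,\frac{|\nabla H_j^s|^2}{H_j^s}=\frac{s(1-s)}{(\lambda+x_1^{(j)})^2}H_j^s .$$

The second condition in (3.7) follows by the Cauchy–Schwarz inequality.

For $\lambda=Lh$, the function $\zeta$ is comparable to $\sigma^{-s}$ in $\Omega$, and $|\Delta\zeta|\ge c\zeta$ there. Moreover, $\int_\Omega\zeta^2\le C$ because $s<1$. For any $p>2$, Hölder's inequality and (3.8) give

$$\|e\|_2^p\le C\int_\Omega\zeta^2|e/\zeta|^p\le Ch^{2sp-2}N_\infty^p .$$

Choose $s$ and $p$ with $2s-2/p\ge2-\varepsilon$, and use $\|y-R_hy\|_2\le Ch^2N_2$. □

## 4 Approximation of the non-coercive state equation

We return to general $b$. As in the argument of Schatz [21], the lower order term is absorbed for small $h$. No linearized adjoint equation is used, which is why the threshold does not see the slope of $f$.

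**Theorem 4.1** *Let Assumptions 1 and 2 hold.*

*(i) Let $p$ be admissible. There are $h_0>0$ and $C$ such that, for $h<h_0$ and $u,\phi\in L^p(\Omega)$, equation (2.2) has a solution, and every solution satisfies*

$$\|\nabla(y-y_h)\|_p\le ChN_p,\qquad\|y-y_h\|_{3p}\le Ch^{2-\frac2p}N_p,\qquad\|y-y_h\|_\infty\le Ch^{2-\frac np}N_p. \tag{4.1}$$

*(ii) Let $A=-\Delta$ and $\varepsilon>0$. There are $h_0>0$ and $C$ such that, for $h<h_0$ and $u,\phi\in L^\infty(\Omega)$, every solution of (2.2) satisfies*

$$\|y-y_h\|_2\le Ch^{2-\varepsilon}N_\infty. \tag{4.2}$$

*In both cases, $h_0$ and $C$ are independent of $u$ and $\phi$, and they depend on $f$ only through $\kappa$.*

*Proof* *Step 1. Reduction to $b=0$.* Let $y_h$ solve (2.2). Put $\tilde u=u-b\cdot\nabla y_h$ and $\tilde N_q=\|\tilde u\|_q+\|\phi\|_q$. Let $\tilde y\in H^2(\Omega)\cap H_0^1(\Omega)$ solve $A\tilde y+f(\tilde y)=\tilde u$. Then $y_h$ is the Galerkin approximation of $\tilde y$, so Theorem 3.4 applies to $w=\tilde y-y_h$ with data $\tilde N_q$. On the other hand,

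$$\mathcal A\tilde y+f(\tilde y)=u+b\cdot\nabla w. \tag{4.3}$$

Theorem 2.2 gives $\|\tilde y\|_{W^{2,p}(\Omega)}\le C(N_p+\|\nabla w\|_p)$. Hence

$$\tilde N_p\le N_p+C\big(\|\nabla\tilde y\|_p+\|\nabla w\|_p\big)\le CN_p+Ch\tilde N_p .$$

Thus $\tilde N_p\le CN_p$ for $h<h_0$. In case (ii), the gradient bounds in Theorem 2.2 and (3.16) give in the same way $\tilde N_\infty\le CN_\infty+Ch^{\gamma/2}\tilde N_\infty$. Consequently, $w$ satisfies all the asserted estimates.

*Step 2. Estimates for $z=\tilde y-y$.* Subtract (1.1) from (4.3) and test with $\mu\chi(z)$. The reaction term is non-negative. By (2.4) and an integration by parts,

$$\int_\Omega\chi'(z)|\nabla z|^2\le C\int_\Omega|w|\Big(|\operatorname{div}(\mu b)|\,|\chi(z)|+\chi'(z)|\nabla z|\Big),$$

where $\operatorname{div}(\mu b)\in L^3(\Omega)$. We make three choices of $\chi$.

For $\chi(t)=t$ we get $\|\nabla z\|_2\le C\|w\|_2$, which proves (4.2).

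For $\chi(t)=(t-k)^+$ with $k\ge0$, we get $\|\nabla(z-k)^+\|_2\le C\|w\|_\infty|\{z>k\}|^{1/2}$. The same holds for $-z$. Stampacchia's lemma [22, Lemma 4.1] gives $\|z\|_\infty\le C\|w\|_\infty$, and the third bound in (4.1) follows.

For $\chi(t)=|t|^{p-2}t$, put $I=\int_\Omega|z|^{p-2}|\nabla z|^2$. Then $\|z\|_{3p}^p\le CI$, and Hölder's inequality yields

$$I\le C\|w\|_{3p}\Big(\|z\|_{3p}^{p-1}+\|z\|_{3p}^{\frac p2-1}I^{\frac12}\Big)\le C\|w\|_{3p}\,I^{1-\frac1p}.$$

Hence $I\le Ch^{2p-2}N_p^p$, which proves the second bound in (4.1).

Since $\|D^2z\|_p\le CN_p$, the first bound follows by summing the inequality

$$\int_T|\nabla z|^p\le Ch^{2-p}\int_T|z|^{p-2}|\nabla z|^2+Ch^p\int_T|D^2z|^p. \tag{4.4}$$

To verify it, let $l=I_hz|_T$ and $k=h^{1-n/p}\|D^2z\|_{L^p(T)}$. Then $|z-l|\le Chk$ on $T$, and $\|\nabla(z-l)\|_{L^p(T)}\le Ch^{n/p}k$. Let $C_1$ be a large constant. If $|\nabla l|\le C_1k$, the last term in (4.4) suffices. Otherwise, the left side is at most $Ch^n|\nabla l|^p$. Now $|l|\ge2ch|\nabla l|$ on a fixed fraction of $T$. By Chebyshev's inequality, on at least half of that set we have $|z|\ge ch|\nabla l|$ and $|\nabla z|\ge|\nabla l|/2$. So the first term on the right suffices.

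*Step 3. Existence.* Taking $f=0$ and $u=0$ in (4.1) shows that $a$ is non-degenerate on $Y_h$ for $h<h_0$. Brouwer's theorem then gives a solution of (2.2) with the truncation $f_M$ in place of $f$. By (4.1) and (2.5), this solution is bounded independently of $M$. For large $M$ it solves (2.2). □

**Remark 4.2** For $h<h_0$, all discrete states satisfy $\|y_h\|_\infty\le CN_2$. Under our assumptions, the divergent solutions left open in [5, Theorem 3.7] therefore do not occur. We neither prove nor need uniqueness for (2.2) on the whole range $h<h_0$.

Because the constants are uniform, the estimates survive singular limits. Let $F:\mathbb R\to[0,\infty]$ be convex and lower semicontinuous, with $F(0)=0$. Consider

$$y\in H^2(\Omega)\cap H^1_0(\Omega),\qquad u-\mathcal Ay\in\partial F(y)\ \text{ a.e. in }\Omega, \tag{4.5}$$

and the discrete problem of finding $y_h\in Y_h$ with $F(y_h)\in L^1(\Omega)$ and

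$$a(y_h,z_h-y_h)+\int_\Omega\big(F(z_h)-F(y_h)\big)\ge\int_\Omega u(z_h-y_h)\quad\forall z_h\in Y_h. \tag{4.6}$$

Examples are problems with one or two constant obstacles, the two-phase problem $F(t)=|t|$, and convex logarithmic potentials.

**Corollary 4.3** *Problem (4.5) has a unique solution for $u\in L^2(\Omega)$. Theorem 4.1 holds for (4.5) and (4.6), with $N_q=\|u\|_q$ and with $h_0$ and $C$ independent of $F$.*

*Proof* Let $F_k\uparrow F$ be the Moreau–Yosida regularizations. The functions $f_k=F_k'$ satisfy Assumption 2 with $\kappa=1$ and $\phi=0$.

Let $u_k\to u$ in $L^2(\Omega)$, and let $y^k$ solve (1.1) with $f_k$ and $u_k$. By (2.5), $y^k$ is bounded in $H^2(\Omega)$ and $f_k(y^k)$ is bounded in $L^2(\Omega)$. By the maximal monotonicity of $\partial F$, every weak limit of $y^k$ solves (4.5). Uniqueness follows from (2.4), so $y^k\rightharpoonup y$. The corresponding discrete solutions are bounded by (4.1), and their limits solve (4.6).

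Now let $y_h$ be any solution of (4.6). Define $y_h^k\in Y_h$ by the strongly monotone problem

$$a_0(y_h^k,z_h)+\int_\Omega f_k(y_h^k)z_h=\int_\Omega(u-b\cdot\nabla y_h)z_h\quad\forall z_h\in Y_h .$$

The limiting variational inequality is coercive, so $y_h$ is its only solution and $y^k_h\to y_h$. Moreover, $y_h^k$ solves (2.2) with $f_k$ and $u_k=u+b\cdot\nabla(y^k_h-y_h)$, and $\|u_k-u\|_\infty\to0$. Apply Theorem 4.1 to $y^k-y^k_h$ and let $k\to\infty$. □

## 5 Error estimates for the control problem (P)

Let $U_{{\rm ad},h}$ consist of the elements of $U_{\rm ad}$ that are constant on each $T\in\mathcal T_h$, and let $\Pi_h$ be the $L^2$ projection onto piecewise constants. Put $\mathcal J(y,u)=\frac12\|y-y_d\|_2^2+\frac\nu2\|u\|_2^2$. Following [5], we minimize over pairs:

$$(\mathcal P_h)\qquad\min\{\mathcal J(y_h,u_h):\ u_h\in U_{{\rm ad},h},\ y_h\text{ solves (2.2) with }u=u_h\}.$$

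**Theorem 5.1** *Let Assumptions 1 and 2 hold with $A=-\Delta$ and $\phi\in L^\infty(\Omega)$. Let $-\infty<\alpha<\beta<\infty$ and $0<\varepsilon<1$. There are $h_0>0$ and $C$ such that the following statements hold for $h<h_0$. Here $C$ may also depend on $\alpha$, $\beta$, $\nu$, $\|y_d\|_2$ and $\|\phi\|_\infty$.*

*(i) Both problems have solutions, and every solution $(\bar y_h,\bar u_h)$ of $(\mathcal P_h)$ satisfies*

$$|\mathcal J(\bar y_h,\bar u_h)-\min{\rm(P)}|\le Ch^{2-\varepsilon},\qquad J(\bar u_h)-\min{\rm(P)}\le Ch^{2-\varepsilon}.$$

*(ii) Let $\bar u\in U_{\rm ad}$ and $\lambda,r>0$ be such that $J(\bar u)+\frac\lambda2\|u-\bar u\|_2^2\le J(u)$ for all $u\in U_{\rm ad}$ with $\|u-\bar u\|_2\le r$. If $C(h+\lambda^{-1/2}h^{1-\varepsilon/2})<r$, then $(\mathcal P_h)$ has a local solution with*

$$\|\bar u-\bar u_h\|_2\le C\lambda^{-1/2}h^{1-\varepsilon/2}.$$

*Proof* By (2.5), $J$ is weakly lower semicontinuous, so (P) has a solution. By Theorem 4.1, the feasible set of $(\mathcal P_h)$ is non-empty and compact, and every feasible pair satisfies

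$$|\mathcal J(y_h,u_h)-J(u_h)|\le Ch^{2-\varepsilon}. \tag{5.1}$$

Let $\bar u$ be a local solution of (P), and put $v=\bar u-\Pi_h\bar u$. Then $\|v\|_{H^{-1}(\Omega)}\le Ch\|v\|_2$ and $\|\bar u-tv\|_2^2=\|\bar u\|_2^2-(2t-t^2)\|v\|_2^2$. With (2.5), this gives

$$J(\bar u-tv)-J(\bar u)\le t\Big(Ch\|v\|_2-\frac\nu2\|v\|_2^2\Big),\qquad0\le t\le1 .$$

Taking $t$ small shows that $\|v\|_2\le Ch$. Taking $t=1$ shows that $J(\Pi_h\bar u)\le J(\bar u)+Ch^2$.

In case (i), let $\bar u$ be a global solution. In case (ii), let $(\bar y_h,\bar u_h)$ solve $(\mathcal P_h)$ under the additional constraint $\|u_h-\bar u\|_2\le r$. In both cases $\Pi_h\bar u$ is a feasible control, and (5.1) gives

$$J(\bar u)\le J(\bar u_h)\le\mathcal J(\bar y_h,\bar u_h)+Ch^{2-\varepsilon}\le J(\Pi_h\bar u)+2Ch^{2-\varepsilon}\le J(\bar u)+3Ch^{2-\varepsilon}.$$

This proves (i). In case (ii), the growth condition yields the stated bound. The additional constraint is then inactive, so $(\bar y_h,\bar u_h)$ is a local solution of $(\mathcal P_h)$. □

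Deriving control errors from quadratic growth and an $L^2$ state estimate is a known device; see [17]. It requires no derivative of $f$. The growth parameters $\lambda$ and $r$ belong to the continuous problem and may depend on $f$.

## 6 Examples

In this section $A=-\Delta$ and $b=0$. Choose $c_1>0$ so that every element contains a ball of radius $2c_1h$. Fix $\varphi_0\in C_c^\infty(B(0,2c_1))$ with $0\le\varphi_0\le1$ and $\varphi_0=1$ on $B(0,c_1)$.

Let $\xi_j$ be the centers of such balls in distinct elements $T_j$, and put

$$\varphi=\sum_j\varphi_0\big((\cdot-\xi_j)/h\big),\qquad u=\Delta\varphi .$$

Then $u$ is orthogonal to $Y_h$, so $y_h=0$ whenever $f(\cdot,0)=0$.

For $f=0$ and a single element we have $y=-\varphi$. Scaling then shows that the first and third orders in (4.1) are optimal. For the second order we combine a subgrid contact, as in the one-dimensional examples of [6], with the critical capacity scaling of [7].

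**Theorem 6.1** *Let $2\le p<\infty$. For every sufficiently small $h$ there are $k>0$ and $0\ne u\in C_c^\infty(\Omega)$ such that, for $f(t)=k\min\{t,0\}$,*

$$\|y-y_h\|_1\ge c\,h^{2-\frac2p}\|u\|_p\times\begin{cases}1,&n=3,\\|\log h|^{-1/p},&n=2.\end{cases}$$

*Proof* Put $m=h^{-1}$ if $n=3$, and $m=|\log h|$ if $n=2$. Fix a cube $\Omega'\Subset\Omega$. Choose between $cm$ and $m$ points $\xi_j\in\Omega'$ as above, at mutual distance at least $cm^{-1/n}$. Then $y_h=0$ and $\|u\|_p\le Ch^{-2}(mh^n)^{1/p}$. It suffices to prove that $\|y\|_1\ge c$ for some $k$.

For fixed $h$, (2.5) bounds $\|y\|_{H^2(\Omega)}$ and $k\|y^-\|_2$ independently of $k$. By the compact embedding of $H^2(\Omega)$ in $C(\bar\Omega)$, we have $y\ge-\frac12$ for large $k$. The function $w=y+\varphi$ vanishes on $\Gamma$ and satisfies $-\Delta w=ky^-\ge0$. Moreover, $w\ge\frac12$ on the balls $B_j=B(\xi_j,c_1h)$.

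On $\partial B_j$ we have $G(\cdot,\xi_j)\le Cm$. The separation of the points also gives

$$\sum_{i\ne j}G(\cdot,\xi_i)\le C\sum_{i\ne j}|\xi_i-\xi_j|^{-1}\le Cm\quad\text{on }\partial B_j .$$

By the maximum principle, $w\ge cm^{-1}\sum_jG(\cdot,\xi_j)$ outside the balls. Since $G\ge c$ on $\Omega'\times\Omega'$, we obtain $y=w\ge c$ on $\Omega'\setminus\bigcup_jT_j$. The removed set has measure at most $Cmh^n$, which tends to zero. □

In particular, for $p=2$ and $n=3$, the best uniform bound for the $L^2$ error is of order $h$, the same as for the energy error. The dependence of $K_M$ on $f$ in (1.2) can thus be removed from the energy estimate, within the class of Assumption 2, but not from the $L^2$ estimate.

**Remark 6.2** The dependence on $\kappa$ cannot be dropped. Fix $h$, take $u=1$, and let $f(x,t)=(1+\epsilon^{-n-1}1_{F_\epsilon}(x))\,t$, where $F_\epsilon$ is the union of the balls of radius $\epsilon$ around the interior nodes. The discrete energy identity gives $y_h\to0$ as $\epsilon\to0$. Since points have zero capacity, $y$ tends to the solution of $-\Delta y+y=1$. Hence there is no convergence that is uniform over all monotone $f(x,t)$ with $f(\cdot,0)=0$.

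## References

1. Baiocchi, C.: Estimations d'erreur dans $L^\infty$ pour les inéquations à obstacle. In: Mathematical Aspects of Finite Element Methods, Lecture Notes in Math., vol. 606, pp. 27–34. Springer, Berlin (1977)
2. Bobkov, S., Ledoux, M.: Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. Probab. Theory Relat. Fields **107**, 383–400 (1997)
3. Brenner, S.C., Scott, L.R.: The Mathematical Theory of Finite Element Methods, 3rd edn. Springer, New York (2008)
4. Brezis, H., Strauss, W.A.: Semi-linear second-order elliptic equations in $L^1$. J. Math. Soc. Japan **25**, 565–590 (1973)
5. Casas, E., Mateos, M., Rösch, A.: Numerical approximation of control problems of non-monotone and non-coercive semilinear elliptic equations. Numer. Math. **149**, 305–340 (2021)
6. Christof, C., Meyer, C.: A note on a priori $L^p$-error estimates for the obstacle problem. Numer. Math. **139**, 27–45 (2018)
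7. Cioranescu, D., Murat, F.: A strange term coming from nowhere. In: Topics in the Mathematical Modelling of Composite Materials, pp. 45–93. Birkhäuser, Boston (1997)
8. Dauge, M.: Neumann and mixed problems on curvilinear polyhedra. Integral Equ. Oper. Theory **15**, 227–261 (1992)
9. Diening, L., Rolfes, J., Salgado, A.J.: Pointwise gradient estimate of the Ritz projection. SIAM J. Numer. Anal. **62** (2024). arXiv:2305.03575
10. Falk, R.S.: Error estimates for the approximation of a class of variational inequalities. Math. Comput. **28**, 963–971 (1974)
11. Fromm, S.J.: Potential space estimates for Green potentials in convex domains. Proc. Am. Math. Soc. **119**, 225–233 (1993)
12. Gilbarg, D., Trudinger, N.S.: Elliptic Partial Differential Equations of Second Order, 2nd edn. Springer, Berlin (1983)
13. Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman, Boston (1985)
14. Grüter, M., Widman, K.-O.: The Green function for uniformly elliptic equations. Manuscripta Math. **37**, 303–342 (1982)
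15. Hafemeyer, D., Kahle, C., Pfefferer, J.: Finite element error estimates in $L^2$ for regularized discrete approximations to the obstacle problem. Numer. Math. **144**, 133–156 (2020)
16. Le Bris, C., Legoll, F., Madiot, F.: Stable approximation of the advection-diffusion equation using the invariant measure. Preprint (2016)
17. Meyer, C., Thoma, O.: A priori finite element error analysis for optimal control of the obstacle problem. SIAM J. Numer. Anal. **51**, 605–628 (2013)
18. Nitsche, J.A., Schatz, A.H.: Interior estimates for Ritz–Galerkin methods. Math. Comput. **28**, 937–958 (1974)
19. Nochetto, R.H.: Sharp $L^\infty$-error estimates for semilinear elliptic problems with free boundaries. Numer. Math. **54**, 243–255 (1988)
20. Nochetto, R.H., Schmidt, A., Siebert, K.G., Veeser, A.: Pointwise a posteriori error estimates for monotone semi-linear equations. Numer. Math. **104**, 515–538 (2006)
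21. Schatz, A.H.: An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. Math. Comput. **28**, 959–962 (1974)
22. Stampacchia, G.: Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. Ann. Inst. Fourier **15**, 189–258 (1965)
23. Vexler, B.: A priori error estimates for finite element discretization of semilinear elliptic equations with non-Lipschitz nonlinearities. ESAIM Math. Model. Numer. Anal. **59**, 1095–1112 (2025)
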